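# Limits of parameterized algorithms and exact preprocessing for periodic timetabling

Claude

*Autonomous unpublished manuscript*

## Abstract

The periodic event scheduling problem (PESP) is the usual model for periodic timetables in public transport. Lindner and Reisch proved that its feasibility version is fixed-parameter tractable in the cyclomatic number $\mu$ of the network, and left the optimization version open. We settle this question and show how far the answer can be improved. An optimal timetable can be found in time $6.75^\mu$ times a polynomial, and every instance with period time $T$ can be shrunk to at most $3\mu T$ activities without changing its optimum. Unless FPT = W[1], the factor $6.75^\mu$ cannot be replaced by an effectively subexponential one, even under unary encoding. Unless NP ⊆ coNP/poly, no polynomial-time preprocessing reaches $O(T^{1-\varepsilon}\mu^c)$ bits for constants $\varepsilon>0$ and $c$. In particular, under this assumption there is no polynomial kernel. Both lower bounds come from a network with only $O(b)$ independent cycles whose weights store an arbitrary truth table on $b$ variables. Assuming the primal pathwidth SETH, we further show for every fixed $k\ge2$ that feasibility on networks of treewidth and branchwidth at most $k$ cannot be decided in time $T^{k-1-\varepsilon}$ times a polynomial. We give a feasibility algorithm for branchwidth $k$ that attains the exponent $k-1$ for $k=2$, and for all $k$ if the matrix multiplication exponent is 2.

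**Keywords** Periodic event scheduling problem · Cyclomatic number · Kernelization · Branchwidth · Lower bounds

**Mathematics Subject Classification** 68Q17 · 68Q25 · 68Q27 · 90B35 · 90C35

## 1 Introduction

Most public transport systems repeat their schedule with a period time $T$. In the *periodic event scheduling problem* (PESP, Serafini & Ukovich, 1989), arrivals and departures are the vertices of a directed graph. The arcs bound the time differences modulo $T$ and carry weights, and one looks for a timetable of minimum weighted slack. Already feasibility is NP-complete for $T=3$ (Odijk, 1994).

Lindner and Reisch (2022) examined which graph parameters make PESP tractable. Their dynamic programs take time $O(nT^k)$ for treewidth $k$ and $O(mT^{\lfloor3k/2\rfloor-1})$ for branchwidth $k$, on networks with $n$ events and $m$ activities. For the cyclomatic number $\mu$, they decide feasibility by a fixed-parameter algorithm that contracts the events of degree 2. For optimization, they obtain a running time of $(n+1)^\mu$ times a polynomial, and leave open whether a fixed-parameter algorithm exists. The difficulty is that the activities on a path have different weights, so they cannot simply be merged. Solvers meet the same difficulty, and contract such paths in a partly heuristic way (Goerigk & Liebchen, 2017; Borndörfer et al., 2020).

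We show that this difficulty is inherent. A path can express any convex cost function, and a network with $O(b)$ independent cycles can subtract a parabola on $2^b$ points. Together, they can look up an entry of an arbitrary truth table. Sections 2 and 3 fix the terminology, and Sect. 4 develops this construction. It excludes effectively subexponential dependence on $\mu$ unless FPT = W[1]. It also excludes exact preprocessing to $O(T^{1-\varepsilon}\mu^c)$ bits unless NP ⊆ coNP/poly. The same technique shows that, under the primal pathwidth SETH, neither dynamic program can be improved to $T^{k-1-\varepsilon}$ for any fixed $k\ge2$.

The corresponding upper bounds are the subject of Sect. 5. We answer the question of Lindner and Reisch by an algorithm with running time $6.75^\mu$ times a polynomial, and we give an exact reduction to $3\mu T$ activities. We also speed up the branchwidth algorithm for the feasibility problem. Section 6 lists the gaps that remain.

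Lower bounds of this kind used to be derived from the exponential time hypothesis (ETH) or its strong form (SETH). For instance, ETH and Odijk's reduction would exclude time $2^{o(\mu)}$. The SETH bound of Abboud et al. (2022) for SUBSET SUM, combined with the reduction of Lindner and Reisch, would give our width bound for $k=2$. However, refutations of ETH and of SETH for bounded clause width were announced in 2026; see Kundu et al. (2026) and MIT Hardness Group (2026). We use neither hypothesis. Molter (2026) likewise bases running-time lower bounds on FPT ≠ W[1]. For the non-periodic relatives of PESP, the closest lower bounds are those of Dabrowski et al. (2024), from whom we borrow the use of Sidon sets.

## 2 The periodic event scheduling problem

An instance $I=(G,T,\ell,u,w)$ consists of

- a directed multigraph $G$ with $n$ *events* and $m$ *activities*,
- a *period time* $T\in\mathbb N$,
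- integer *bounds* $0\le\ell_a<T$ and $u_a\ge\ell_a$ for each activity $a$,
- rational *weights* $w_a\ge0$.

We write $|I|$ for its binary encoding length and $[x]_T$ for the residue of $x$ in $\mathbb Z_T=\{0,\dots,T-1\}$. Logarithms are binary.

**Definition 2.1** A *periodic timetable* is a vector $\pi\in\mathbb Z_T^{V(G)}$ such that the *periodic slack* $y_a:=[\pi_j-\pi_i-\ell_a]_T$ of every activity $a=ij$ is at most $u_a-\ell_a$. Let $\mathrm{OPT}(I)$ be the minimum of $\sum_aw_ay_a$ over all periodic timetables, or $\infty$ if there is none. T-PESP-FEASIBILITY asks whether $\mathrm{OPT}(I)<\infty$. T-PESP-OPTIMALITY asks whether $\mathrm{OPT}(I)\le M$ for a given $M$.

The period time is always part of the input. By total unimodularity, real event times would give the same optimum. Adding a constant to all event times changes no slack. We may assume that every *span* $d_a:=u_a-\ell_a$ is at most $T-1$. The instance is *reduced* if all spans equal $T-1$.

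The following modeling device is standard (Liebchen & Möhring, 2007).

**Lemma 2.2** *Let $S\subsetneq\mathbb Z_T$ be a non-empty union of $r$ cyclic intervals. The condition $[\pi_j-\pi_i]_T\in S$ can be expressed by a bundle of at least one and at most $r$ parallel activities of weight 0.*

*Proof* The complement of $S$ has at most $r$ maximal cyclic intervals. For each of them, take an activity that forbids exactly this interval. □

## 3 Parameters

### 3.1 Parameterized complexity

We follow Flum and Grohe (2006) for the classes FPT and W[1]. Recall that CLIQUE, parameterized by the clique size, is W[1]-complete. A function of $\mu$ is *effectively subexponential* if it is $O(2^{\mu/\iota(\mu)})$ for some computable, non-decreasing and unbounded function $\iota\ge1$.

A *compression* is a polynomial-time algorithm that maps instances to bit strings, such that a yes-instance and a no-instance never receive the same string. Every exact preprocessing that runs in polynomial time, and in particular every kernel, is a compression.

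The *primal pathwidth SETH* (pw-SETH) of Lampis (2024) concerns 3-CNF formulas $\varphi$ that are given with a path decomposition of width $q$ of their primal graph. It states that there is no $\varepsilon>0$ for which their satisfiability can be decided in time $2^{(1-\varepsilon)q}|\varphi|^{O(1)}$. It follows from the analogue of SETH for unbounded clause width, which remains open (MIT Hardness Group, 2026).

### 3.2 Graph parameters

All parameters ignore the orientation of $G$. If $G$ has $c$ components, its *cyclomatic number* is $\mu=m-n+c$. We use treewidth in its usual sense.

A *branch decomposition* is a tree whose inner nodes have degree 3 and whose leaves are the activities. Every tree edge $e$ splits the activities into two parts, and its *separator* $S_e$ consists of the events incident with both parts. The *branchwidth* is the minimum of $\max_e|S_e|$ over all branch decompositions.

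Table 1 summarizes the results. Here $\omega$ is the exponent of matrix multiplication.

**Table 1** Upper and lower bounds. Running times omit polynomial factors, and $k\ge2$ is fixed.

| Task | Lindner and Reisch | Achieved here | Excluded here | Assumption |
|---|---|---|---|---|
| Optimization time | $(n+1)^\mu$ | $6.75^\mu$ | effectively subexponential in $\mu$ | FPT ≠ W[1] |
| Size after exact preprocessing | – | $3\mu T$ activities | $O(T^{1-\varepsilon}\mu^c)$ bits | NP ⊄ coNP/poly |
| Feasibility, branchwidth $k$ | $T^{\lfloor3k/2\rfloor-1}$ | $T^{k-1+(\omega-2)\lfloor(k-1)/2\rfloor+o(1)}$ | $T^{k-1-\varepsilon}$ | pw-SETH |
| Feasibility, treewidth $k$ | $T^k$ | – | $T^{k-1-\varepsilon}$ | pw-SETH |

## 4 Hardness results

### 4.1 Register networks

All our reductions pass through one intermediate problem. Its vertices hold a large number, which is subject only to difference constraints, and a small label, which may be constrained arbitrarily.

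**Definition 4.1** A *register network* of capacity $B\ge2$ is an orientation $H$ of a simple graph, with the following data.

1. Each vertex $v$, called a *register*, has a non-empty finite set $\Lambda_v$ of *labels* and a non-empty integer interval $J_v\subseteq[0,B-1]$, its *range*.
2. Each arc $vv'$ has a non-empty list of *rules* $(\lambda,\lambda',D)$. Here $\lambda\in\Lambda_v$, $\lambda'\in\Lambda_{v'}$, and $D\subseteq[-(B-1),B-1]$ is a non-empty integer interval.
3. Some registers with a single label are *priced* by a convex function $f_v:\{0,\dots,B-1\}\to\mathbb Z$, given as a table.

A *state* assigns to each register a label $\lambda(v)\in\Lambda_v$ and a *content* $p(v)\in J_v$. It is *valid* if each arc $vv'$ has a rule $(\lambda(v),\lambda(v'),D)$ with $p(v')-p(v)\in D$. Its *price* is the sum of $f_v(p(v))$ over the priced registers.

The *size* $s$ of the network is the total number of labels and rules. It does not count the price tables.

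Unless stated otherwise, the range is $[0,B-1]$. We write $*$ for the interval $[-(B-1),B-1]$ and $\circ$ for the label of a register that has only one.

**Lemma 4.2** *From a register network, one can compute in polynomial time a PESP instance $I$ with $T=14Bs^3$ and an integer $M$ with the following properties.*

1. *$I$ is feasible if and only if there is a valid state. In this case, $\mathrm{OPT}(I)-M$ is the minimum price of a valid state.*
2. *We have $\mu\le2s$, and every non-zero weight has the form $|f_v(i)-f_v(i-1)|$.*
3. *If no register is priced, then $G$ has at most $s$ activities. It arises from $H$ by joining a new vertex $o$ to all registers and replacing every edge by a non-empty bundle.*

*Proof* Give the pairs $(v,\lambda)$ with $\lambda\in\Lambda_v$ distinct numbers from $\{1,\dots,s\}$. The pair with number $i$ receives the *tag*
$$\tau_{v,\lambda}:=2B(i+2si^2)\le6Bs^3 .$$
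For $i\ne j$, the number $(i-j)+2s(i^2-j^2)$ determines $(i,j)$. Indeed, its residue modulo $2s$ determines $i-j$, and then $i^2-j^2$ determines $i+j$.

Take one event for each register and a root event $o$. Using Lemma 2.2, impose modulo $T$ the conditions
$$\pi_v-\pi_o\in\bigcup_{\lambda\in\Lambda_v}(\tau_{v,\lambda}+J_v),\qquad
\pi_{v'}-\pi_v\in\bigcup_{(\lambda,\lambda',D)}(\tau_{v',\lambda'}-\tau_{v,\lambda}+D)$$
for all registers $v$ and all arcs $vv'$, where the second union runs over the rules of $vv'$. All these sets lie in the open interval $(-T/2,T/2)$, so they are proper subsets modulo $T$. At most $s$ activities are needed.

Normalize $\pi_o=0$. The first conditions say that $\pi_v=\tau_{v,\lambda(v)}+p(v)$ for a unique state. The differences $\pi_{v'}-\pi_v$ then also lie in $(-T/2,T/2)$, so the second conditions hold modulo $T$ only if they hold over the integers.

Tags are multiples of $2B$, while content differences and the elements of $D$ have absolute value less than $B$. Hence $\pi_{v'}-\pi_v$ belongs to the interval of a rule $(\lambda,\lambda',D)$ exactly if
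$$\tau_{v',\lambda(v')}-\tau_{v,\lambda(v)}=\tau_{v',\lambda'}-\tau_{v,\lambda}\quad\text{and}\quad p(v')-p(v)\in D .$$
By the choice of tags, the equation means that $\lambda=\lambda(v)$ and $\lambda'=\lambda(v')$. So the timetables with $\pi_o=0$ correspond to the valid states.

Now let $v$ be priced, with tag $\tau$ and slopes $g_i:=f_v(i)-f_v(i-1)$. Add a path $o,h_0,h_1,\dots,h_{B-1}=v$ whose inner events are new. Its first activity $oh_0$ has bounds $[\tau,\tau]$ and weight 0. For $1\le i\le B-1$, we use

- an activity from $h_{i-1}$ to $h_i$ with bounds $[0,1]$ and weight $g_i$, if $g_i\ge0$,
- an activity from $h_i$ to $h_{i-1}$ with bounds $[T-1,T]$ and weight $-g_i$, if $g_i<0$.

In both cases, the bounds say that $\xi_i:=[\pi_{h_i}-\pi_{h_{i-1}}]_T$ is 0 or 1. The slack is $\xi_i$ in the first case and $1-\xi_i$ in the second. The path therefore has weighted slack $\sum_ig_i\xi_i+C_v$, where $C_v:=\sum_{g_i<0}|g_i|$.

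The only further restriction is $\sum_i\xi_i=p(v)$. As the slopes are non-decreasing, the minimum weighted slack of the path is $f_v(p(v))-f_v(0)+C_v$. Let $M$ be the sum of $C_v-f_v(0)$ over all priced registers. Each path raises the cyclomatic number by one, so $\mu\le2s$. □

### 4.2 Cyclomatic number

#### 4.2.1 Storing truth tables

A Boolean constraint on $b$ variables has a truth table with $2^b$ entries. Forbidding its violating assignments one by one would take exponentially many cycles. The next lemma shows that linearly many suffice.

**Lemma 4.3** *Consider a system of Boolean constraints given by truth tables. Suppose that their arities lie between 1 and $b$ and sum to $\alpha$. In time polynomial in $2^b$ and $\alpha$, one can compute a PESP instance $I$ and an integer $M$ such that*
$$\mu=O(\alpha),\qquad 2^b\le T=O(2^b\alpha^3),$$
*all weights are integers of value at most $4^b$, and $\mathrm{OPT}(I)-M$ is the minimum number of violated constraints.*

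*Proof* We build a register network of capacity $B=2^b$. Each variable $x$ that occurs in a constraint is a register with labels $\{0,1\}$ and range $\{0\}$.

Consider a constraint on the variables $x_0,\dots,x_{r-1}$, and write $\beta_j$ for the label of $x_j$. For $0\le p<B$, put $\chi(p):=1$ if $p=\sum_j\beta_j2^j$ for an assignment $\beta$ that violates the constraint. Otherwise, put $\chi(p):=0$. The constraint receives three kinds of registers.

*Partial sums.* The register $A_0$ has one label and range $\{0\}$. For $0\le j<r$, the register $A_{j+1}$ has labels $\{0,1\}$. The arc $x_jA_{j+1}$ has the rules $(\beta,\beta,*)$ for $\beta\in\{0,1\}$. The arc $A_jA_{j+1}$ has the rules $(\lambda,\beta,\{\beta2^j\})$ for all labels $\lambda$ and $\beta$. This forces
$$p(A_j)=p_j:=\sum_{i<j}\beta_i2^i\qquad(0\le j\le r).$$

*Products.* For $0\le j<r$, add registers $Y_j$ and $Z_j$ with one label each, and the following arcs.

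| Arc | Rules |
|---|---|
| $x_jY_j$ | $(0,\circ,\{0\})$, $(1,\circ,\{1\})$ |
| $x_jZ_j$ | $(0,\circ,\{0\})$, $(1,\circ,*)$ |
| $A_{j+1}Z_j$ | $(0,\circ,*)$, $(1,\circ,\{-2^j\})$ |

They force $p(Y_j)=\beta_j$ and $p(Z_j)=\beta_jp_j$. Price $Y_j$ by the linear function $-4^jp$, and price $Z_j$ by $-2^{j+1}p$.

*The table.* Add a register $E$ with one label, and an arc $A_rE$ with the rules $(\lambda,\circ,\{0\})$ for both labels $\lambda$. Then $p(E)=p_r$. Price $E$ by $p^2+\chi(p)$. This function is convex, because its second differences are
$$2+\chi(p+1)-2\chi(p)+\chi(p-1)\ge0 .$$

Every assignment of the variables extends to exactly one valid state. Since $p_{j+1}=p_j+\beta_j2^j$ and $\beta_j^2=\beta_j$, we have
$$p_{j+1}^2-p_j^2=2^{j+1}\beta_jp_j+4^j\beta_j .$$
Summing over $j$ shows that the registers $Y_j$ and $Z_j$ together have price $-p_r^2$. Hence the total price of the constraint is $\chi(p_r)$.

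The network has size $O(\alpha)$, and all slopes have absolute value at most $4^b$. Apply Lemma 4.2. □

#### 4.2.2 Reducing CLIQUE

**Lemma 4.4** *Let $t\ge1$ and $N\ge2$ be powers of two, and let $2\le\kappa\le N$. Given simple graphs $Q_0,\dots,Q_{t-1}$ on the vertex set $\{0,\dots,N-1\}$, one can compute in time polynomial in $t$ and $N$ an instance $(I,M)$ of T-PESP-OPTIMALITY with*
$$\mu=O(\kappa^2\log(tN)),\qquad T=O(tN^2\kappa^6\log^3(tN))$$
*and integer weights at most $T^2$. It is a yes-instance if and only if some $Q_i$ has a clique of size $\kappa$.*

*Proof* Use $\log t$ Boolean variables to select a graph, and $\kappa$ groups of $\log N$ variables to select $\kappa$ vertices. For each pair of groups, one constraint demands that the two selected vertices are adjacent in the selected graph. These constraints have arity $b=\log t+2\log N$, and their arities sum to at most $\kappa^2b$. They are simultaneously satisfiable exactly if some $Q_i$ has a $\kappa$-clique. Apply Lemma 4.3. □

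Requiring $N$ to be a power of two is harmless, as we can add isolated vertices.

#### 4.2.3 Running time

**Theorem 4.5** *Unless* FPT = W[1], *T-PESP-OPTIMALITY cannot be solved in time $g(\mu)|I|^{O(1)}$ with $g$ effectively subexponential. This holds even if all numbers are integers encoded in unary.*

*Proof* Suppose that there is such an algorithm with $g(\mu)=O(2^{\mu/\iota(\mu)})$. Apply Lemma 4.4 with $t=1$. The resulting instance has unary encoding length $N^{O(1)}$, where the exponent does not depend on $\kappa$. Moreover, $\mu\le C\kappa^2\log N$ for an absolute constant $C$.

Let $\mu_0(\kappa)$ be the least integer with $\iota(\mu_0(\kappa))\ge C\kappa^2$. This is a computable function of $\kappa$. If $\mu\ge\mu_0(\kappa)$, then $2^{\mu/\iota(\mu)}\le N$. Otherwise, $2^{\mu/\iota(\mu)}\le2^{\mu_0(\kappa)}$. So CLIQUE can be solved in time $2^{\mu_0(\kappa)}N^{O(1)}$, and FPT = W[1]. □

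#### 4.2.4 Preprocessing

We use the counting argument of Fortnow and Santhanam (2011). We include its proof because we need the resulting circuit size.

**Lemma 4.6** *Fix a compression and numbers $t,N,\kappa$ as in Lemma 4.4. Suppose that every instance produced for these numbers is compressed to fewer than $t$ bits. Then the $N$-vertex graphs without a $\kappa$-clique are recognized by a non-deterministic circuit of size $(tN)^{c_0}$, where $c_0$ depends only on the compression.*

*Proof* Let $U$ be the set of these graphs, so that $|U|\le2^{N^2}$. For a $t$-tuple of graphs, call the compression of its PESP instance the *image* of the tuple.

Let $\emptyset\ne U'\subseteq U$. There are fewer than $2^t$ images. Hence some string is the image of more than $(|U'|/2)^t$ tuples from $(U')^t$. These tuples contain more than half of the graphs in $U'$. Starting with $U'=U$, record such a string, remove the graphs that occur in its tuples, and repeat. After at most $N^2+1$ rounds, no graph is left.

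Every graph in $U$ thus occurs in a tuple whose image was recorded. Conversely, each recorded string is the compression of a no-instance, so every tuple with this image consists of graphs in $U$. The circuit guesses a tuple containing its input, computes the image, and compares it with the recorded strings. □

**Theorem 4.7** *Let $0<\varepsilon<1$ and $c\ge0$. Consider T-PESP-OPTIMALITY on instances with integer weights at most $T^2$.*

1. *There is no compression to $O(T^{1-\varepsilon}\mu^c)$ bits unless* NP ⊆ coNP/poly. *In particular, under the same assumption, there is no polynomial kernel for the parameter $\mu$.*
2. *Suppose that there is a compression to $T^{1-\varepsilon}2^{o(\mu)}$ bits. Then there is a constant $c_1$ such that, for every fixed $\kappa$, the $N$-vertex graphs without a $\kappa$-clique have non-deterministic circuits of size $O(N^{c_1})$.*

*Proof* In both parts, we apply Lemma 4.4 with $t=N^D$ for a constant integer $D$.

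1. Choose $D$ with $\varepsilon D\ge9+2c$. As $\kappa\le N$, we have $T\le tN^{8+o(1)}$ and $\mu\le N^{2+o(1)}$. The compressed length is at most
$$t^{1-\varepsilon}N^{8+2c+o(1)}\le tN^{-1+o(1)},$$
which is less than $t$ for large $N$. By Lemma 4.6, the complement of CLIQUE has non-deterministic circuits of polynomial size. Hence NP ⊆ coNP/poly.

2. Choose $D$ with $\varepsilon D\ge3$, independently of $\kappa$. For fixed $\kappa$, we have $\mu=O(\log N)$ and $T\le tN^{2+o(1)}$. The compressed length is at most $t^{1-\varepsilon}N^{2+o(1)}$, which is again less than $t$ for large $N$. Lemma 4.6 gives the claim with $c_1=(D+1)c_0$. □

The conclusion of part 2 is a non-uniform, co-non-deterministic analogue of FPT = W[1]. If it fails, then every kernel for the parameter $\mu$ has exponential size.

**Remark 4.8** For $t=1$, Lemma 4.4 is a polynomial parameter transformation from CLIQUE with parameter $\kappa\log N$. That problem is WK[1]-complete (Hermelin et al., 2015). So T-PESP-OPTIMALITY is WK[1]-hard for the parameter $\mu$, which is evidence against polynomial Turing kernels as well.

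### 4.3 Treewidth and branchwidth

Lampis (2024) proves tight bounds under pw-SETH for coloring with a fixed number of colors and growing width. We consider the opposite regime, where the width is fixed and $T$ grows. No register will be priced.

**Theorem 4.9** *Assume pw-SETH, and fix $k\ge2$ and $0<\varepsilon<1$. Then T-PESP-FEASIBILITY cannot be solved in time $T^{k-1-\varepsilon}|I|^{O(1)}$, even on networks whose treewidth and branchwidth are both at most $k$.*

*Proof* Let $\varphi$ be a 3-CNF formula without empty clauses, given with a path decomposition of width $q$. Put $d:=k-1$ and $b:=\lceil(q+1)/d\rceil$.

*A program.* Consider a memory of $d$ blocks with $b$ one-bit cells each, initially all zero. We read each block as a number in $[0,2^b-1]$. Every variable occupies an interval of bags, so we can assign cells to the variables such that variables sharing a bag get different cells.

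Walk through the bags. When a variable first appears, overwrite its cell with an arbitrary bit. Test every clause at one bag that contains all its variables. This gives a sequence of $N=O(|\varphi|)$ operations, and $\varphi$ is satisfiable if and only if some run passes all tests. Operation $i$ touches a set $C_i$ of at most three cells. It is described by a non-empty set $R_i$ of at most eight allowed pairs $(\beta,\beta')$ of old and new values of these cells.

*The register network.* Let $B:=2^b$. For $1\le j\le d$ and $0\le i\le N$, the register $v_{j,i}$ will hold block $j$ after operation $i$. For $i=0$, it has one label and range $\{0\}$. For $i\ge1$, its label set is $R_i$, and we add the following.

1. *Vertical arcs* $v_{j,i}v_{j+1,i}$ for $j<d$ force equal labels and leave the contents free.
2. *Horizontal arcs* $v_{j,i-1}v_{j,i}$ force, if the head has label $(\beta,\beta')$, that
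$$p(v_{j,i})-p(v_{j,i-1})=\sum_{c}(\beta'(c)-\beta(c))\,2^{h(c)} .$$
The sum runs over the cells $c\in C_i$ in block $j$, and $h(c)\in\{0,\dots,b-1\}$ is the position of $c$ in its block.
3. For each such cell $c$, a *reader* verifies that bit $h:=h(c)$ of $p(v_{j,i})$ equals $\beta'(c)$.

The reader is a pendant path $r_b=v_{j,i},r_{b-1},\dots,r_h$. For $e<b$, the register $r_e$ has labels $\{0,1\}$ and range $[0,2^e-1]$. The rules copy the value $\gamma:=\beta'(c)$ into all these labels. They also demand that
$$p(r_{e+1})-p(r_e)\in\{0,2^e\}\quad(h<e<b),\qquad p(r_{h+1})-p(r_h)=\gamma2^h .$$
Because of the ranges, each step must remove exactly bit $e$ of the content. So the reader has a valid state if and only if bit $h$ equals $\gamma$.

In a valid state, the memory after operation $i$ therefore has the values $\beta'$ on $C_i$. By the horizontal arcs, the memory before the operation arises from it by replacing these values with $\beta$. Hence valid states describe successful runs. Conversely, every successful run gives a valid state.

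The network has size polynomial in $|\varphi|$. Lemma 4.2 turns it into an equivalent PESP instance with
$$|I|=|\varphi|^{O(1)}\quad\text{and}\quad T\le2^{q/d}|\varphi|^{O(1)} .$$
An algorithm as in the statement would thus decide $\varphi$ in time $2^{(1-\varepsilon/d)q}|\varphi|^{O(1)}$.

*The widths.* Let $\Gamma$ be the graph on $o$ and the registers $v_{j,i}$ with the horizontal edges, the vertical edges, and all edges $ov_{j,i}$. The sets
$$\{o\}\cup\{v_{1,i},\dots,v_{j,i}\}\cup\{v_{j,i-1},\dots,v_{d,i-1}\},\qquad1\le i\le N,\ 1\le j\le d,$$
ordered lexicographically by $(i,j)$, form a path decomposition of $\Gamma$ of width $d+1=k$.

For branchwidth, list the edges of $\Gamma$ as follows. Start with the edges $ov_{j,0}$. For $i=1,\dots,N$, list the horizontal edges entering column $i$, and then the vertical and root edges of that column. After any prefix of the list, only $o$ and at most one register per row are incident with both listed and unlisted edges. The caterpillar with this order of leaves is a branch decomposition of width at most $k$.

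Finally, $G$ arises from $\Gamma$ by replacing each edge with a two-terminal series–parallel network. This is clear for the bundles. A reader, together with its activities to $o$, is such a network between $v_{j,i}$ and $o$: build it from its far end by alternating series and parallel compositions. Each intermediate network in these compositions meets the rest of $G$ in at most two events. As $k\ge2$, the replacements raise neither width above $k$. □

**Remark 4.10** Subdividing parallel activities by fixed activities of duration 0 preserves the optimum and $\mu$, and keeps both widths at most $k$. So all results of this section also hold for simple networks.

## 5 Parameterized algorithms

### 5.1 Cyclomatic number

#### 5.1.1 Chains and windows

The slack of a bridge can be made zero by shifting all event times on one side of it. We therefore delete all bridges, and then all isolated events. This changes neither $\mathrm{OPT}(I)$ nor $\mu$.

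Call an event a *branch event* if it has degree at least 3. In each component that is a cycle, declare one event to be a branch event. The activities now split into *chains*, which run between branch events and have no branch event in their interior. Orient each chain arbitrarily. The *skeleton* $K$ is the multigraph with the branch events as vertices and the chains as arcs.

The skeleton has cyclomatic number $\mu$ and at most $3\mu$ arcs. Indeed, a cycle contributes one loop. Any other component with $m'$ arcs has at most $2m'/3$ vertices, and hence cyclomatic number greater than $m'/3$.

Let $P$ be a chain from $i$ to $j$. Put $\sigma_a:=1$ for its forward activities and $\sigma_a:=-1$ for its backward activities, and let $L_P:=\sum_{a\in P}\sigma_a\ell_a$. Given $\pi_i$ and $\pi_j$, integer slacks $0\le y_a\le d_a$ on $P$ can be realized by times for the inner events if and only if
$$\pi_j-\pi_i-L_P\equiv\sum_{a\in P}\sigma_ay_a\pmod T. \tag{1}$$

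For $z\in\mathbb Z$, let $f_P(z)$ be the minimum of $\sum_{a\in P}w_ay_a$ over all such slacks with $\sum_{a\in P}\sigma_ay_a=z$. Put $f_P(z):=\infty$ if there are none. For $z\ge0$, the minimum is attained by filling the forward activities in order of increasing weight. For $z\le0$, the same holds with the backward activities. Thus $f_P$ can be evaluated in polynomial time. Moreover, $f_P(0)=0$, and $f_P$ does not decrease as $z$ moves away from 0 in either direction.

**Lemma 5.1** *One can compute in polynomial time a* window *$W_P=\{\beta-T+1,\dots,\beta\}$ with $0\le\beta<T$ such that every $z\in W_P$ minimizes $f_P$ in its residue class modulo $T$.*

*Proof* For $\rho\in\{0,\dots,T-1\}$, the minimum over the class of $\rho$ is attained at $\rho$ or at $\rho-T$. The value $f_P(\rho)$ is non-decreasing in $\rho$, and $f_P(\rho-T)$ is non-increasing. So the numbers $\rho$ with $f_P(\rho)\le f_P(\rho-T)$ form an interval $\{0,\dots,\beta\}$. Binary search finds $\beta$. □

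For $\pi\in\mathbb Z^{V(K)}$, let $q_P(\pi)$ be the unique integer such that
$$z_P(\pi):=\pi_j-\pi_i-L_P+Tq_P(\pi)\in W_P .$$
By (1) and Lemma 5.1,
$$\mathrm{OPT}(I)=\min_{\pi\in\mathbb Z^{V(K)}}\sum_Pf_P(z_P(\pi)). \tag{2}$$

#### 5.1.2 Exact preprocessing

**Theorem 5.2** *Every PESP instance can be transformed in polynomial time into an instance with at most $3\mu T$ activities that has the same period time, cyclomatic number and optimum. All its non-zero weights are weights of the original instance.*

*Proof* Consider a chain $P$ with window $\{\beta-T+1,\dots,\beta\}$. Among its activities of positive span, keep the $\beta$ cheapest forward ones and the $T-1-\beta$ cheapest backward ones, or all of them if there are fewer. Replace all other activities of $P$ by one forward activity of weight 0. Both of its bounds are $[\sum\sigma_a\ell_a]_T$, where the sum runs over the replaced activities.

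The new chain has at most $T$ activities, and $L_P$ is unchanged modulo $T$. Its cost function is at least $f_P$ everywhere. By the greedy description of $f_P$, it equals $f_P$ on $W_P$. So its minimum on every residue class is unchanged, and so is the optimum. □

For integer weights at most $T^2$, the result can be encoded in $O(\mu T\log(\mu T))$ bits. By Theorem 4.7, the exponent of $T$ is best possible unless NP ⊆ coNP/poly.

The same holds for the exponent of $\mu$. Under this assumption, 3-COLORING on $N$ vertices has no compression to $O(N^{2-\varepsilon})$ bits (Jansen & Pieterse, 2019). Odijk's reduction turns it into PESP with $T=3$ and $\mu\le N^2$.

**Remark 5.3** In a reduced instance, the cheapest forward and the cheapest backward activity of a chain cover its whole window, so $9\mu$ activities suffice. For feasibility, the contraction of Lindner and Reisch (2022, Theorem 5.11) also leaves $O(\mu)$ activities. Thus neither weights nor restrictive upper bounds alone force the factor $T$, but their combination does.

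#### 5.1.3 A fixed-parameter algorithm

It remains to find the offsets $q_P$ of an optimal solution. We use the connection between offsets and shortest path trees studied by Bortoletto et al. (2022), applied to the windows on the skeleton.

**Theorem 5.4** *T-PESP-OPTIMALITY can be solved, and an optimal timetable computed, in time $(27/4)^\mu|I|^{O(1)}$.*

*Proof* We treat the components separately, so let $K$ be connected. Fix a vertex $r$ of $K$. For $q\in\mathbb Z^{A(K)}$, consider the linear program $\mathrm{LP}(q)$:
$$\begin{aligned}
\text{Minimize}\quad&\textstyle\sum_aw_ay_a\\
\text{subject to}\quad&\pi_j-\pi_i-L_P+Tq_P=\textstyle\sum_{a\in P}\sigma_ay_a&&\text{for each chain $P$ from $i$ to $j$},\\
&0\le y\le d,\quad\pi_r=0.
\end{aligned}$$
Its matrix is a transposed incidence matrix extended by signed unit columns, and so it is totally unimodular. If the program is feasible, we can therefore find an integral optimal solution in polynomial time. By (1), this solution gives a periodic timetable of the same weighted slack.

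For a spanning tree $F$ of $K$, rooted at $r$, define $\pi^F\in\mathbb Z^{V(K)}$ by $\pi^F_r=0$ and, for each chain $P\in F$ from $i$ to $j$,
$$\pi^F_j-\pi^F_i-L_P=\begin{cases}\max W_P&\text{if $i$ is the parent of $j$,}\\ \min W_P&\text{if $j$ is the parent of $i$.}\end{cases}$$
The algorithm solves $\mathrm{LP}(q(\pi^F))$ for every $F$. It returns the best timetable found, and reports infeasibility if there is none. A spanning tree omits exactly $\mu$ of at most $3\mu$ chains. So there are at most $\binom{3\mu}{\mu}\le(27/4)^\mu$ sets to enumerate.

For correctness, let $I$ be feasible. Let $\pi^*$ attain the minimum in (2), with $\pi^*_r=0$, and put $q^*:=q(\pi^*)$. Consider the difference constraints
$$\min W_P\le\pi_j-\pi_i-L_P+Tq^*_P\le\max W_P\qquad\text{for each chain $P$ from $i$ to $j$}.$$
They are satisfied by $\pi^*$. So their constraint digraph, which is strongly connected, has no negative cycle. The distances from $r$ in this digraph form another integral solution $\pi'$, and hence $q(\pi')=q^*$.

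A shortest path tree gives a spanning tree $F$ of $K$ on which $\pi'$ is tight. It attains the upper bound on the chains directed away from $r$, and the lower bound on the others. Consequently, $\pi^F=\pi'+T\phi$ for an integral vector $\phi$ with $\phi_r=0$. For every chain $P$ from $i$ to $j$, it follows that
$$q_P(\pi^F)=q^*_P-(\phi_j-\phi_i).$$
Therefore $\pi^*+T\phi$, together with slacks attaining the values $f_P(z_P(\pi^*))$, is feasible for $\mathrm{LP}(q(\pi^F))$. Its objective value is $\mathrm{OPT}(I)$. □

By the usual argument, Theorem 5.4 also gives a kernel of size $2^{O(\mu)}$: solve the instance if its length exceeds $(27/4)^\mu$, and return it unchanged otherwise. This is the counterpart of Theorem 4.7(2).

### 5.2 Branchwidth

Dorn (2006) accelerated dynamic programs on branch decompositions by fast matrix multiplication. We combine this idea with the invariance of timetables under shifts.

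**Theorem 5.5** *For fixed $k\ge2$, T-PESP-FEASIBILITY on networks of branchwidth at most $k$ can be solved in time*
$$T^{\,k-1+(\omega-2)\lfloor(k-1)/2\rfloor+o(1)}\,|I|^{O(1)} .$$

*Proof* Compute a branch decomposition of width at most $k$ (Bodlaender & Thilikos, 1997), and root it by subdividing an edge. For each tree edge $e$, let $F_e$ be the set of vectors in $\mathbb Z_T^{S_e}$ that extend to a timetable for the activities below $e$. This set is invariant under shifts, so it can be stored in at most $T^{k-1}$ bits. The sets at the leaves are immediate. The instance is feasible if and only if the two sets at the root intersect.

We use the following estimate. Let $a_1,a_2,a_3\ge0$ be integers with pairwise sums at most $c$. Then a $T^{a_1}\times T^{a_2}$ matrix and a $T^{a_2}\times T^{a_3}$ matrix can be multiplied with
$$T^{\,c+(\omega-2)\lfloor c/2\rfloor+o(1)} \tag{3}$$
arithmetic operations. To see this, cut them into square blocks of side $T^a$, where $a=\min_ia_i\le\lfloor c/2\rfloor$. The resulting exponent is $(a_1+a_2+a_3-a)+(\omega-2)a$.

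Let $e$ have the child edges $e_1$ and $e_2$. An event in one of the three separators lies in at least two of them. So there are disjoint sets $W,X,Y,Z$ with
$$S_{e_1}=W\cup X\cup Y,\qquad S_{e_2}=W\cup Y\cup Z,\qquad S_e=W\cup X\cup Z .$$
A vector belongs to $F_e$ if and only if some choice of times on $Y$ is compatible with both $F_{e_1}$ and $F_{e_2}$. We distinguish three cases.

1. Suppose that $W\ne\emptyset$. Fix one event of $W$ at time 0. For each of the $T^{|W|-1}$ choices on the rest of $W$, we need one Boolean matrix product. Estimate (3) applies with $c=k-|W|$.

2. Suppose that $W=\emptyset$ and that one of $X,Y,Z$ is empty. Then $X\cup Y\cup Z$ is one of the separators. We enumerate its at most $T^{k-1}$ vectors up to shifts.

3. Otherwise, choose events $x\in X$, $y\in Y$ and $z\in Z$. The *shape* of a vector on $X$ is the list of its differences to $\pi_x$, and similarly for $Y$ and $Z$. Form a matrix $A_1$ indexed by the shapes on $X$ and $Y$. Its entries are the polynomials $\sum_\delta\xi^\delta$, where $\delta\in\mathbb Z_T$ runs over the values of $\pi_y-\pi_x$ allowed by $F_{e_1}$. Form $A_2$ from $F_{e_2}$ and $\pi_z-\pi_y$ in the same way.

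   Modulo $\xi^T-1$, the coefficient of $\xi^\delta$ in an entry of $A_1A_2$ counts the compatible choices on $Y$ when $\pi_z-\pi_x\equiv\delta$. Packing each polynomial into an integer of $O(T\log T)$ bits, one arithmetic operation takes time $T^{1+o(1)}$. Estimate (3) applies with $c=k-2$.

In each case, the time is within the stated bound, and there are $O(m)$ tree edges. □

Together with Theorem 4.9, we obtain:

**Corollary 5.6** *Assume pw-SETH. The optimal exponent of $T$ for T-PESP-FEASIBILITY on networks of branchwidth at most 2 is 1. If also $\omega=2$, the optimal exponent for branchwidth at most $k$ is $k-1$ for every fixed $k\ge2$.*

## 6 Conclusion

Periodic timetable optimization is fixed-parameter tractable in the cyclomatic number. If FPT ≠ W[1], the exponential dependence on $\mu$ cannot be made effectively subexponential. Exact preprocessing can reach a size that is linear in $\mu$ and in $T$, up to a logarithmic factor for polynomially bounded weights. If NP ⊄ coNP/poly, neither exponent can be lowered. Under this assumption, no polynomial-time contraction of paths can be exact and still always leave a number of bits polynomial in $\mu$.

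Several gaps remain. We do not know the best base of the exponential in Theorem 5.4. For treewidth $k$, a factor of $T$ separates Theorem 4.9 from the dynamic program of Lindner and Reisch. For branchwidth, our algorithm handles only feasibility, and for $k\ge3$ it meets the lower bound only if $\omega=2$. Finally, our reductions let $T$ grow, so they say nothing about the best running time for a fixed period such as $T=60$.
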